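# Approximation Thresholds for Cutpoint Selection in the Logical Analysis of Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for the logical analysis of data favour small sets of robust cutpoints. We ask how well such a set can be chosen in polynomial time, given $m$ observations with $d$ attributes. We prove that the guarantee $2\ln m$ of greedy selection is asymptotically optimal unless P = NP, even when every cutpoint is as robust as possible. Under a standard quasi-polynomial assumption, we then show that for growing $d$ the best ratio is $(1+o(1))\min\{d,2\ln m\}$ whenever $d/\ln m$ tends to zero or to infinity. When $d$ is proportional to $\ln m$, the best ratio is still of this order, but an efficient algorithm beats both $d$ and $2\ln m$ by a constant factor.

*Keywords:* Logical analysis of data, Cutpoints, Support sets, Discretization, Hardness of approximation

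## 1. Cutpoints in the logical analysis of data

### 1.1. Support sets for binary data

Logical analysis of data (LAD) builds a classifier from a data set $D$, consisting of disjoint sets $D^+$ and $D^-$ of positive and negative observations. Throughout, $d$ is the number of attributes, $m=|D^+|+|D^-|$, and $M=|D^+||D^-|\le m^2/4$.

For binary data, the method of [9] begins with a *support set*: a set of attributes on which no positive observation agrees completely with a negative one. The classifier is then built from these attributes alone.

### 1.2. Cutpoints for numerical data

For observations in $[0,1]^d$, attributes are replaced by threshold tests [5, 6]. A *cutpoint* $(j,a)$ *separates* $x$ and $y$ if $a$ lies strictly between $x_j$ and $y_j$. Only the *candidates*, which lie midway between consecutive observed values of an attribute, need be considered.

Call a set of cutpoints *sufficient* if every positive–negative pair is separated by one of its members. Write $\mathrm{opt}(D)$ for the least size of a sufficient set. For binary data this is the least size of a support set.

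### 1.3. Robustness

Anthony and Ratsaby [1] bound the generalization error of a classifier that uses $l_j$ cutpoints on attribute $j$, all at distance at least $\gamma_j$ from the data. The cutpoints contribute the term
$$\frac2m\sum_{j=1}^d(l_j+2)\log_2\frac{16}{\gamma_j}.$$
They therefore define the *robustness* $\rho$ of a candidate as its distance from the data, and charge it a cost $\phi(\rho)$, where $\phi$ is positive and decreasing. They propose finding a cheap sufficient set with the greedy algorithm.

This leaves the question of how cheap a set any efficient method can find, and how the answer depends on the number of attributes.

## 2. Assessing the quality of a selection

### 2.1. Approximation ratios

An algorithm has *ratio* $R$ if it always returns a sufficient set of cost at most $R$ times the minimum. Our algorithm allows arbitrary positive costs. Our lower bounds use data on which all candidates are equally robust. They concern $\mathrm{opt}(D)$ itself, and hence apply to every choice of $\phi$.

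### 2.2. Earlier work

Greedy selection has ratio $1+\ln M\le2\ln m$ [8]. Data with a single negative observation encode set cover, so ratio $(1-\epsilon)\ln m$ is NP-hard [15, 20, 12]. The same gap between $\ln m$ and $2\ln m$ appears for red–blue separation in graphs [10]. One might expect the smaller value to be correct: when *all* pairs of observations must be distinguished, Berman, DasGupta and Kao [4] achieve ratio $1+\ln m$, although there are quadratically many pairs.

Linear programming gives ratio $d$ [16, 7]. In the plane the problem is APX-hard [7] and fixed-parameter tractable [18]. Elbassioni, Gajjala and Ray [13] recently proved that stabbing arbitrary boxes by axis-parallel hyperplanes is NP-hard to approximate within $d-\epsilon$, for each fixed $d$. Here $d$ grows with $m$, and the boxes must be all those spanned by a positive and a negative observation.

Our proofs also draw on the hardness of hypergraph vertex cover, due to Dinur, Guruswami, Khot and Regev [11]; see [17] for recent improvements.

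## 3. The approximation thresholds

The first theorem closes the factor-two gap. It concerns binary data, where every candidate has the largest possible robustness, $1/2$.

**Theorem 3.1.** *For every $\epsilon>0$, it is NP-hard to approximate the least size of a support set within $(2-\epsilon)\ln m$.*

Thus, unless P = NP, greedy selection is optimal, leading constant included. Separating only oppositely labelled observations has twice the approximation threshold of separating all observations.

The main result brings in the dimension.

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. For every $\epsilon>0$ there is a constant $C$ with the following property. Let $d(m)$ be polynomially bounded and computable in time polynomial in $m$. Consider data sets with $m$ observations, $d(m)$ attributes and equally robust candidates.*

*(a) If $C\le d(m)\le(\ln m)/C$ for all large $m$, no polynomial-time algorithm has ratio $(1-\epsilon)d(m)$.*

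*(b) If $d(m)\ge C\ln m$ for all large $m$, no polynomial-time algorithm has ratio $(2-\epsilon)\ln m$.*

Constant attributes can always be added to a data set. Together with the known upper bounds, this gives the following.

**Corollary 3.3.** *Under the same assumptions, let $d=d(m)\to\infty$. The best polynomial-time ratio is $\Theta(\min\{d,\ln m\})$. If $d/\ln m$ tends to $0$ or to $\infty$, it is $(1+o(1))\min\{d,2\ln m\}$.*

The next section shows that the last hypothesis cannot be dropped.

## 4. Cutpoint selection by shifted grids

We combine the shifted partitions used in rectangle stabbing (see [14]) with the rounding-and-repair approach to set cover of Saket and Sviridenko [24]. Let $\lambda\in[0,d]$ be rational.

`Shifted Grid Selection`

1. Find nonnegative values $y_a$ for the candidates, of least total cost $z^*$, such that the candidates separating each positive–negative pair have total value at least 1.
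2. For each attribute $j$, independently:
   (a) lay half-open intervals of lengths $\lambda y_a$ end to end, in the order of its candidates;
   (b) draw $\theta_j$ uniformly from $[0,1)$, and select the candidates whose intervals meet $\theta_j+\mathbb Z$.
3. For each pair still unseparated, add the cheapest candidate that separates it.

**Theorem 4.1.** *This algorithm can be derandomized in polynomial time to give ratio $\lambda+M(1-\lambda/d)^d$. For $d\ge2$, the infimum over $\lambda$ is*
$$1+(d-1)\bigl(1-M^{-1/(d-1)}\bigr)\le\min\{d,\,1+\ln M\}.$$

**Proof:** Step 2 has expected cost at most $\lambda z^*$. Fix a pair, and let $s_j$ be the total value of the candidates on attribute $j$ that separate it. These candidates are consecutive, and $\sum_js_j\ge1$. The pair therefore survives Step 2 with probability
$$\prod_j\max\{0,1-\lambda s_j\}\le(1-\lambda/d)^d.$$
Its cheapest separating candidate costs at most $z^*$, which gives the bound in expectation.

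To derandomize, consider the cost of Step 2 plus $z^*$ times the number of surviving pairs. Its conditional expectations are given by the same products, and are step functions of each $\theta_j$ with $O(m)$ pieces. We may thus fix the shifts one at a time without increasing the expectation. The bound is least when $1-\lambda/d=M^{-1/(d-1)}$. □

For $d\sim c\ln m$, the ratio is at most $(c(1-e^{-2/c})+o(1))\ln m$. At $c=2$ this improves both earlier guarantees by the factor $1-1/e$.

## 5. Proofs of the lower bounds

We first treat binary data, where the source of the factor two is easiest to see. We then construct hard hitting problems with sets of size $k$, for which about $e^{O(k)}$ sampled sets suffice. Each part of Theorem 3.2 follows by composing these with a further construction of constant dimension.

Throughout, $\psi$ is a 3-SAT formula of large size $n$, and $\epsilon<1/10$ is a positive rational. Constants may depend on $\epsilon$. It is enough to prove the theorems with an absolute multiple of $\epsilon$ in place of $\epsilon$. If a reduction gives one point both labels, its completeness will show that $\psi$ is unsatisfiable, so we disregard that case.

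### 5.1. Label cover

A *label cover instance* consists of a biregular bipartite graph $(U,W,E)$, label sets $\Sigma$ and $\Lambda$, and maps $\pi_e:\Sigma\to\Lambda$ for $e\in E$. A labelling $\ell$ satisfies $e=uw$ if $\pi_e(\ell(u))=\ell(w)$. The *value* is the largest fraction of edges satisfied by a labelling.

The instance *encodes $\psi$ with soundness $s$* if its value is 1 when $\psi$ is satisfiable, and at most $s$ otherwise. In the first case, $\ell$ will denote a labelling satisfying every edge. We use two known results.

- **(LC1)** [2, 23] There is an absolute constant $c$ such that, for $0<s\le1/2$, an encoding with soundness $s$ and $|\Sigma|,|\Lambda|\le s^{-c}$ can be constructed in time $n^{c\log(1/s)}$.
- **(LC2)** [21, 12] An encoding with soundness $(\ln n)^{-3}$ can be constructed in polynomial time.

Suppose the value is at most $s$, and we have lists $A_u\subseteq\Sigma$ and $B_w\subseteq\Lambda$ of sizes at most $a$ and $a'$. Choosing labels at random from the lists shows that
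$$\Pr_{e=uw}\bigl[\pi_e(A_u)\cap B_w\ne\emptyset\bigr]\le aa's.\tag{1}$$

### 5.2. Binary data

We start from a version of Feige's construction [15]. Let $p=\lceil1/\epsilon\rceil+1$, so that
$$(1-1/p)^p\ge e^{-(1+\epsilon)}.\tag{2}$$
The set of *features* is $F=[p]\times U\times\Sigma$. A *star* $\xi$ is a sequence of edges $e_i=u_iw$, $i\in[p]$, at a common vertex $w$. For a random star, choose $w$ uniformly and then the edges independently and uniformly. For $g:\Lambda\to[p]$, put
$$F(\xi,g)=\{(i,u_i,\sigma):g(\pi_{e_i}(\sigma))=i\}.$$
If $\psi$ is satisfiable, the set $F^*=\{(i,u,\ell(u)):i\in[p],u\in U\}$ has size $p|U|$ and meets every $F(\xi,g)$: take $i=g(\ell(w))$.

**Lemma 5.1.** *Let $\tau\ge1$, let the value be at most $\epsilon/(16p^4\tau^2)$, and let $S\subseteq F$ have size at most $\tau p|U|$. With probability at least $\epsilon/4$, a random star has the following property. There are $B\subseteq\Lambda$ with $|B|\le(1+\epsilon)\tau p$, and $f:B\to[p]$, such that*
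$$(i,u_i,\sigma)\in S\ \Longrightarrow\ \pi_{e_i}(\sigma)\in B\ \text{ and }\ f(\pi_{e_i}(\sigma))=i.$$

**Proof:** Let $A_{i,u}=\{\sigma:(i,u,\sigma)\in S\}$. The mean of $\sum_i|A_{i,u_i}|$ is at most $\tau p$. So this sum is at most $(1+\epsilon)\tau p$ with probability at least $\epsilon/2$.

Replace all lists longer than $2\tau p$ by empty ones, which does not affect these stars. For $i\ne i'$, apply (1) with $B_w$ the projection of the $i'$th list along a random edge at $w$. The $i$th and $i'$th projected lists meet with probability at most $(2\tau p)^2$ times the value. Summing over pairs gives less than $\epsilon/4$.

When the projected lists are disjoint, let $B$ be their union and let $f$ record which list contains each label. □

Call such a star *good* for $S$. If $g$ differs from $f$ throughout $B$, then $F(\xi,g)$ misses $S$. Such functions are supplied by the anti-universal sets of Naor, Schulman and Srinivasan.

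**Lemma 5.2** ([22]). *For fixed $p$, one can construct in time $2^{O(h)}\mathrm{poly}(|\Lambda|)$ a family $\mathcal G$ of at most $(1-1/p)^{-h}h^{O(\log h)}\mathrm{poly}(|\Lambda|)$ functions $\Lambda\to[p]$ with the following property. Whenever $B\subseteq\Lambda$, $|B|\le h$ and $f:B\to[p]$, some $g\in\mathcal G$ differs from $f$ throughout $B$.*

The new step is to divide $\Lambda$ between the two classes. A correct label lies on one side of the division and does all the separating by itself. A list of inconsistent labels can be cut in half.

**Proof of Theorem 3.1:** Use (LC2), taking disjoint copies if necessary so that $|U|\ge n$, and identify $\Lambda$ with $\{1,\dots,|\Lambda|\}$. Let $\tau=A\ln n$ for a large constant $A$. Take $\mathcal G$ from Lemma 5.2 with $h=\lceil(1+\epsilon)\tau p/2\rceil$.

Each feature is a binary attribute. For each star $\xi$ and each $\theta\in\{0,\dots,|\Lambda|\}$, we make a *cluster* of observations. For every $g\in\mathcal G$ it contains:

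- a positive observation, equal to 1 exactly at those $(i,u_i,\sigma)\in F(\xi,g)$ with $\pi_{e_i}(\sigma)\le\theta$;
- a negative observation, equal to 1 exactly at those $(i,u_i,\sigma)\in F(\xi,g)$ with $\pi_{e_i}(\sigma)>\theta$.

Append $O(\log n)$ further attributes giving the name of the cluster in binary.

Suppose $\psi$ is satisfiable, and consider one cluster. If $\ell(w)\le\theta$, each positive observation is 1 at a member of $F^*$ where all the negative observations of the cluster are 0. If $\ell(w)>\theta$, the roles are exchanged. So $F^*$ and the naming attributes form a support set, and $\mathrm{opt}(D)\le(1+\epsilon)p|U|$.

Suppose $\psi$ is unsatisfiable, and let $S$ be any set of at most $\tau p|U|$ attributes. For large $n$, Lemma 5.1 gives a star that is good for $S\cap F$. Choose $\theta$ with at most $h$ members of $B$ on each side. Choose $g^+\in\mathcal G$ differing from $f$ on the lower part of $B$, and $g^-\in\mathcal G$ differing from it on the upper part. The positive observation of $g^+$ and the negative observation of $g^-$ both vanish on $S\cap F$, and they have the same cluster name. Hence $\mathrm{opt}(D)>\tau p|U|$.

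Finally, (2) gives
$$\ln m\le\tfrac12(1+\epsilon)^2\tau+c'\ln n\tag{3}$$
for large $n$, where $c'$ does not depend on $A$. For large $A$, the gap $\tau/(1+\epsilon)$ is therefore at least $2(1+\epsilon)^{-4}\ln m$. □

### 5.3. A covering lemma

Let $\mu_\alpha$ be the law of a random subset containing each element independently with probability $\alpha$. Fix an integer $b\ge2$, numbers $0<\eta\le1/10$ and $0<q<1$, and put
$$t=\lceil4b\eta^{-2}\ln(1/\eta)\rceil,\qquad\kappa\in\{1,t\},\qquad s=\frac{\eta q^\kappa}{4t\kappa}.\tag{4}$$
A *cover at $e$* consists of $X_1,\dots,X_b\subseteq\Sigma$ and $Y_1,\dots,Y_{t/\kappa}\subseteq\Lambda$ such that
$$\Sigma=\bigcup_jX_j\ \cup\ \bigcup_l\pi_e^{-1}(Y_l).$$
The next lemma plays the part that intersecting families play in [11]. Its proof uses a sequential coupling in the manner of Marton [19].

**Lemma 5.3.** *Suppose that the value is at most $s$, and that:*

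*(i) for at least an $\eta$ fraction of $u\in U$, there are $\alpha_1,\dots,\alpha_b\in[0,1)$, possibly depending on $u$, with sum at least $1+\eta$, and families $\mathcal F_{u,j}\subseteq2^\Sigma$ with $\mu_{\alpha_j}(\mathcal F_{u,j})\ge\eta$;*

*(ii) for all but an $\eta/4$ fraction of $w\in W$, there is $\mathcal F_w\subseteq2^\Lambda$ with $\mu_q(\mathcal F_w)\ge1/2$.*

*Then at least an $\eta/2$ fraction of the edges $uw$ have a cover with all $X_j\in\mathcal F_{u,j}$ and all $Y_l\in\mathcal F_w$.*

**Proof:** Fix $u$ as in (i), and let $\nu_j$ be $\mu_{\alpha_j}$ conditioned on $\mathcal F_{u,j}$. Indices with $\alpha_j=0$ have $X_j=\emptyset$ and can be ignored.

We generate the $X_j$ together, one element $\sigma\in\Sigma$ at a time. Let $r_j$ be the $\nu_j$-probability that $\sigma\in X_j$, given the earlier decisions about $X_j$. Lay arcs of lengths $r_j$ end to end around a circle of circumference 1. Choose a uniform point, and put $\sigma$ in $X_j$ if the $j$th arc contains it. Each $X_j$ then has law $\nu_j$, and $\sigma$ can be left uncovered only if $\sum_jr_j<1$.

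The binary relative entropy satisfies $\mathrm{kl}(r\|\alpha)\ge(\alpha-r)^2/(2\alpha)$ for $r\le\alpha$. So when $\sum_jr_j<1$, the Cauchy–Schwarz inequality gives
$$\sum_j\mathrm{kl}(r_j\|\alpha_j)\ge\frac{(\sum_j\alpha_j-1)^2}{2\sum_j\alpha_j}\ge\frac{\eta^2}4.$$
By the chain rule, the sum of the left side over all $\sigma$ has expectation $\sum_j\mathrm{KL}(\nu_j\|\mu_{\alpha_j})\le b\ln(1/\eta)$. Some outcome therefore leaves an uncovered set $A_u$ with $|A_u|\le t$. Fix such an outcome.

Now fix $w$ as in (ii). Take a maximal collection of disjoint subsets of $\Lambda$, each of size at most $\kappa$ and contained in no member of $\mathcal F_w$. If there are $r$ of them, then $1/2\le(1-q^\kappa)^r$, so $r\le q^{-\kappa}$. Their union $B_w$ has size at most $\kappa q^{-\kappa}$. By maximality, any set of at most $\kappa$ labels outside $B_w$ lies in a member of $\mathcal F_w$.

By (1), $\pi_e(A_u)$ meets $B_w$ on at most an $\eta/4$ fraction of edges. So at least an $\eta/2$ fraction have $u$ as in (i), $w$ as in (ii), and $\pi_e(A_u)\cap B_w=\emptyset$. For these, divide $\pi_e(A_u)$ into $t/\kappa$ parts of size at most $\kappa$, and cover each by a member of $\mathcal F_w$. □

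### 5.4. Hitting problems with few sets

**Definition 5.4.** *A $(k,K,\Delta)$-test for $\psi$ is a finite set $V$ with positive weights $\mathrm{wt}$, together with a distribution on $V^k$, such that:*

- *if $\psi$ is satisfiable, some set of weight at most 1 meets every tuple in the support;*
- *otherwise, each set of weight less than $K$ is missed by a random tuple with probability at least $e^{-\Delta}$.*

A single element of weight 1 is a $(1,1,0)$-test, which we call *trivial*. We want $K$ close to $k$ while $\Delta=O(k)$.

**Lemma 5.5.** *Suppose we have a $(k,K,\Delta)$-test $V$ and a $(k',K',\Delta')$-test $V'$ with $K'\le K$. Put $q=\eta^2K'/(8bK)$ in (4). Then there is a test with parameters*
$$bk+\frac t\kappa k',\qquad(1-4\eta)bK,\qquad b\Delta+\frac t\kappa\Delta'+(b+t)s^{-c}+\ln\frac2\eta.$$
*It has at most $n^{c\log(1/s)}\,2^{s^{-c}}(|V|+|V'|)$ elements.*

**Proof:** Use (LC1), and let $\alpha=(1+\eta)/b$. The new test consists of:

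- a copy of $V$ for each $u\in U$ and $X\subseteq\Sigma$, with weights multiplied by $(1-\eta)\mu_\alpha(X)/(\alpha|U|)$;
- a copy of $V'$ for each $w\in W$ and $Y\subseteq\Lambda$, with weights multiplied by $\eta\mu_q(Y)/(q|W|)$.

To draw a tuple, choose a uniform edge $e=uw$ and a uniform cover at $e$. Concatenate independent tuples from the copies $(u,X_j)$ and $(w,Y_l)$.

If $\psi$ is satisfiable, take the promised hitting sets in the copies with $\ell(u)\in X$ or $\ell(w)\in Y$. Their total weight is at most $(1-\eta)+\eta=1$. Every cover uses one of these copies.

Otherwise, let $S$ have weight less than $(1-4\eta)bK$. Call a copy *free* if its part of $S$ has original weight less than $K$ (for $V$) or $K'$ (for $V'$). Then
$$\mathbb E_u\,\mu_\alpha\{X:(u,X)\text{ not free}\}\le\frac{(1-4\eta)(1+\eta)}{1-\eta}\le1-2\eta,$$
$$\mathbb E_w\,\mu_q\{Y:(w,Y)\text{ not free}\}\le\frac{qbK}{\eta K'}=\frac\eta8.$$
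So the free copies satisfy (i) and (ii) of Lemma 5.3. Each edge has at most $2^{(b+t)s^{-c}}$ covers. With probability at least $(\eta/2)2^{-(b+t)s^{-c}}$, therefore, all the chosen copies are free. Their tuples then all miss $S$ with probability at least $e^{-b\Delta-(t/\kappa)\Delta'}$. □

**Proposition 5.6.** *There is a constant $C_0$ such that, for every $k\ge C_0$, we can construct a set $V$ and an integer $N_0\ge1$, and sample from a distribution on $V^k$, in time $n^{C_0(\ln k)^{C_0}}$, with these properties:*

- *if $\psi$ is satisfiable, some $V^*\subseteq V$ of size at most $N_0$ meets every tuple;*
- *otherwise, each set of size at most $(1-\epsilon)kN_0$ is missed with probability at least $e^{-C_0k}$.*

**Proof:** Fix a large constant $k_*$. We construct a $(k,K_k,\Delta_k)$-test with $(1-\epsilon)k\le K_k\le k$ for every $k\ge\sqrt{k_*}$.

For $k<k_*$, apply Lemma 5.5 to two trivial tests, with $b=k-1$, $\kappa=t$ and $\eta=\epsilon/16$. Then $K_k\ge(1-\epsilon/2)k$, the size is polynomial in $n$, and $\Delta_k$ is bounded by a constant.

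For $k\ge k_*$, take $b=2$, $\kappa=1$ and $\eta=\lceil\ln k\rceil^{-2}$. Apply the lemma to the tests of lengths
$$k_1=\lfloor(1-\eta)k/2\rfloor,\qquad k_2=\lfloor\eta k/t\rfloor.$$
Both lie in $[\sqrt k,k/2]$, and $K_{k_2}\le K_{k_1}$. Since $2k_1+tk_2\le k$, we can repeat entries to make the length exactly $k$. By induction $K_{k_1}/K_{k_2}=O(t/\eta)$, so $t$, $1/q$ and $1/s$ are bounded by a fixed power of $\ln k$. Thus $K_k\le k$ and
$$\frac{K_k}k\ge\frac{K_{k_1}}{k_1}-\frac6{\ln^2k},\qquad\frac{\Delta_k}k\le\max_{i=1,2}\frac{\Delta_{k_i}}{k_i}+\frac{(\ln k)^{O(1)}}k.$$

The length at least halves at each step. The losses in the first inequality total at most $6\sum_{j\ge0}\ln^{-2}(2^jk_*)$, which is below $\epsilon/2$ for large $k_*$. The increments in the second are summable, so $\Delta_k=O(k)$. There are at most $\log_2k$ levels, each multiplying the size by at most $n^{(\ln k)^{O(1)}}$. This gives the time bound.

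It remains to remove the weights. Reducing weights above $k$ to $k$ preserves the test. Let $N=\lceil|V|/\epsilon\rceil$. Replace each $v$ by $\lceil N\,\mathrm{wt}(v)\rceil$ copies, and each entry of a tuple by an independent uniform copy. In the satisfiable case, $N_0=N+|V|\le(1+\epsilon)N$ elements suffice.

In the other case, let $|S|<(1-\epsilon)K_kN$. The elements having at least a $1-\epsilon$ fraction of their copies in $S$ have total weight less than $K_k$. So $S$ is missed with probability at least $e^{-\Delta_k}\epsilon^k$. Running the argument with $\epsilon/4$ proves the proposition. □

### 5.5. From clusters to data sets

From now on, put $m=2^{\lceil\log_2n\rceil^2}$. For $k=O(\ln m)$, the set $V$ of Proposition 5.6 has size $m^{o(1)}$.

A *cluster* is a labelled set of points in $\{0,\dots,P\}^{d-2}$. On each attribute, *position* $z\in[P]$ means the cutpoint $z-\frac12$.

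**Lemma 5.7.** *Let $N\ge1$. Suppose we can sample clusters of at most $m_0$ points such that:*

- *if $\psi$ is satisfiable, one set of at most $N$ cutpoints is sufficient for each possible cluster;*
- *otherwise, each set of at most $KN$ cutpoints is insufficient for a random cluster with probability at least $e^{-\Delta}$.*

*Then we can sample an integer $r$ and a data set $D$ with $d$ attributes and $O(m_0e^{2\Delta}d^2P^2)$ observations, such that $\mathrm{opt}(D)\le(1+\epsilon)rN$ in the first case, and $\mathrm{opt}(D)>rKN$ with probability at least $3/4$ in the second.*

**Proof:** Draw $T=\lceil e^\Delta(dP+2)\rceil$ independent clusters. There are at most $2^{dP}$ sets of positions. In the second case, with probability at least $3/4$, every set of size at most $KN$ fails on a sampled cluster.

Take $r=\lceil4T/\epsilon^2\rceil$ integer translates of the whole collection, in disjoint ranges of every attribute. In two new attributes, give each of the $rT$ clusters its own point of a square integer grid. At most $2\sqrt{rT}\le\epsilon r$ cutpoints separate all clusters from one another, which proves the upper bound.

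The new attributes separate nothing inside a cluster, and a cutpoint on an old attribute helps inside clusters of only one translate. This proves the lower bound. □

Suppose $D$ has at most $m$ observations and at most $d(m)$ attributes. We reach these numbers exactly by adding slight perturbations of one observation, with the same label, and constant attributes. Then we replace each attribute value by its rank among the distinct values, divided by $m$. None of this changes $\mathrm{opt}(D)$, and all candidates now have robustness $1/(2m)$.

A polynomial-time algorithm with ratio $K/(1+\epsilon)$ would thus decide $\psi$ in randomized time $n^{O(\log n)}$. It remains to construct the clusters.

### 5.6. Many attributes

**Proof of Theorem 3.2(b):** Put $C_1=C_0+\ln(8/\epsilon^2)+2$ and $\tau=\lceil8C_1/\epsilon\rceil$. Use (LC1) with the constant soundness required by Lemma 5.1, so that $|\Sigma|$ is constant. Set
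$$k=2\left\lfloor\frac{(1-\epsilon)\ln m}{(1+\epsilon)^2\tau}\right\rfloor,\qquad J=\lceil2k/\epsilon\rceil,\qquad m_1=\left\lceil e^{(1+\epsilon)^2\tau k/2}\right\rceil,$$
and take $V$ and $N_0$ from Proposition 5.6.

The attributes are the triples $(j,i,\sigma)\in[J]\times[p]\times\Sigma$, so there are $O(\ln m)$ of them. The positions on each attribute are indexed by $V\times U$. For each $(j,v)$ we then have a copy of $F$, in which feature $(i,u,\sigma)$ is position $(v,u)$ on attribute $(j,i,\sigma)$.

To draw a cluster, choose a tuple $(v_1,\dots,v_k)$, uniformly random distinct $j_1,\dots,j_k\in[J]$, and independent random stars $\xi_1,\dots,\xi_k$. In the copy $(j_l,v_l)$, the cluster uses only the features $(i,u_i,\sigma)$ of the star $\xi_l$. So it uses at most one position on each attribute. Its points lie just below or just above that position, which we call bit 0 or bit 1. They all agree on unused attributes.

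A random positive point is obtained from independent uniform functions $g_l:\Lambda\to[p]$, for $l\le k/2$. It has bit 1 exactly on the sets $F(\xi_l,g_l)$, $l\le k/2$, in their respective copies. A random negative point is defined in the same way from the indices $l>k/2$. The cluster consists of $m_1$ independent points of each kind.

If $\psi$ is satisfiable, select $F^*$ in every copy $(j,v)$ with $v\in V^*$. This uses at most $N=N_0Jp|U|$ cutpoints. Some $v_l$ lies in $V^*$. In its copy, every point of one class has bit 1 at a selected cutpoint, and every point of the other class has only zeros. So the selection is sufficient.

Otherwise, let $|S|\le KN$, where $K=(1-\epsilon)^2k\tau$. At most $(1-\epsilon)kN_0$ elements $v$ have more than $(1-\epsilon)\tau Jp|U|$ members of $S$ in their $J$ copies. Consider the following events in turn, each conditional on the earlier ones.

1. With probability at least $e^{-C_0k}$, the tuple avoids these elements.
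2. Each $v_l$ then has at least $\epsilon J$ copies containing at most $\tau p|U|$ members of $S$. Since $k\le\epsilon J/2$, all the chosen copies are of this kind with probability at least $(\epsilon/2)^k$.
3. By Lemma 5.1, all the stars are good in their copies with probability at least $(\epsilon/4)^k$.
4. By (2), each $F(\xi_l,g_l)$ now misses $S$ with probability at least $e^{-(1+\epsilon)^2\tau}$. A random point of either class therefore has no bit 1 in $S$ with probability at least $1/m_1$. Both classes contain such a point with probability at least $(1-1/e)^2$.

These two points are not separated by $S$. So Lemma 5.7 applies with $\Delta=C_1k$. Since $k\le2(\ln m)/\tau$, we have $e^{2\Delta}\le m^{\epsilon/2}$. Also $m_1\le m^{1-\epsilon}+1$ and $P=m^{o(1)}$, so there are at most $m$ observations. Finally, $K\ge(2-O(\epsilon))\ln m$. □

### 5.7. Few attributes

To reach ratio $d$, almost no attribute can be wasted. The difficulty is that a solution may crowd its cutpoints on a few attributes. We respond by using shorter intervals there and longer ones elsewhere. This trade-off also underlies the integrality gap for stabbing in [3]; see also [13].

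**Lemma 5.8.** *For every sufficiently large constant $b$ there is $\delta>0$ such that, in polynomial time, we can construct an ordered set $A$ and an integer $N_1\ge1$, and sample tuples $(I_1,\dots,I_b)$ of possibly empty intervals of $A$, with these properties:*

- *if $\psi$ is satisfiable, some $A^*\subseteq A$ of size $N_1$ always meets $\bigcup_jI_j$;*
- *otherwise, whenever $S_1,\dots,S_b\subseteq A$ satisfy*
$$\frac1b\sum_{j=1}^b\min\left\{\frac{|S_j|}{bN_1},\,2\right\}\le1-\epsilon,\tag{5}$$
*we have $I_j\cap S_j=\emptyset$ for all $j$ with probability at least $\delta$.*

**Proof:** Let $\eta=1/\lceil20/\epsilon\rceil$ and $b\ge2/\eta$. Put $Q=b/\eta$, $L=1+1/\eta$ and $q=\eta^2/(32b)$. Use (LC1) with the soundness given by (4) for $\kappa=t$.

The set $A$ is a concatenation of two kinds of segment:

- *long* segments $(u,x)$, for $u\in U$ and $x\in\mathbb Z_Q^\Sigma$, with positions $1,\dots,LQ$;
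- *short* segments $(w,y)$, for $w\in W$ and $y\in[1/q]^\Lambda$, with one position.

Repeat all segments of each kind equally often, so that their numbers $n_1$ and $n_2$ satisfy $qn_2=\eta Ln_1$. Put $N_1=Ln_1+qn_2$.

For $0\le a<Q$, a random *window* of length $a$ at $u$ is a uniform interval of $a$ positions in a uniform long segment $(u,x)$. Its *trace* is the set of $\sigma$ for which it contains a position congruent to $x_\sigma$ modulo $Q$. This trace has law $\mu_{a/Q}$. The trace of a short segment is $\{\lambda:y_\lambda=1\}$, which has law $\mu_q$.

To draw a tuple, choose a uniform edge $e=uw$. Then choose uniformly from the boundedly many configurations consisting of an index $j_0$, lengths $a_1,\dots,a_b<Q$ with $a_{j_0}=0$, and a cover $(X_1,\dots,X_b,Y)$ at $e$ in which $X_j=\emptyset$ whenever $a_j=0$. Independently for $j\ne j_0$, let $I_j$ be a random window of length $a_j$ at $u$, conditioned to have trace $X_j$. Let $I_{j_0}$ be a random short segment at $w$ with trace $Y$.

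If $\psi$ is satisfiable, let $A^*$ contain the positions congruent to $x_{\ell(u)}$ in each long segment, and the short segments with $y_{\ell(w)}=1$. It has size $N_1$, and it meets every tuple by the definition of a cover.

Now suppose $\psi$ is unsatisfiable and (5) holds. Fix $j_0$ with $|S_{j_0}|\le bN_1$. This set contains at most a fraction $2bq/\eta=\eta/16$ of the short segments. For all but an $\eta/4$ fraction of $w$, it therefore contains at most a quarter of those at $w$. Let $\mathcal F_w$ consist of the traces for which at least half of the short segments at $w$ avoid $S_{j_0}$. These families satisfy (ii) of Lemma 5.3.

Let $bLz_{u,j}$ be the average number of members of $S_j$ in a long segment at $u$, and put $\bar z_{u,j}=\min\{z_{u,j},2\}$. By concavity and (5),
$$\mathbb E_u\,\frac1b\sum_j\bar z_{u,j}\le(1+\eta)(1-\epsilon)\le1-19\eta.$$
So $\frac1b\sum_j\bar z_{u,j}\le1-10\eta$ for at least an $\eta$ fraction of $u$. For such $u$, put $\alpha_{j_0}=0$. For $j\ne j_0$, let $\alpha_j$ be $(1-3\eta)(2-\bar z_{u,j})/b$, rounded down to a multiple of $1/Q$. Then
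$$\sum_j\alpha_j\ge(1-3\eta)\left(1+10\eta-\frac2b\right)-\frac bQ\ge1+\eta.$$

A long segment has at least $(L-1)Q$ windows of length $\alpha_jQ$, and each position lies in at most $\alpha_jQ$ of them. Since $z(2-z)\le1$, a random such window meets $S_j$ with probability at most
$$\alpha_j\,b\,z_{u,j}\,\frac L{L-1}\le(1-3\eta)(1+\eta)\le1-2\eta.$$
Let $\mathcal F_{u,j}$ consist of the traces conditional on which the window avoids $S_j$ with probability at least $\eta$. Then $\mu_{\alpha_j}(\mathcal F_{u,j})\ge\eta$, so (i) holds too.

By Lemma 5.3, with probability bounded below by a positive constant we draw this $j_0$, these lengths, and a cover from these families. All the intervals then avoid their sets with probability at least $\eta^b$. □

We must place many copies of this construction on distinct attributes, so that (5) holds for all of them at once.

**Lemma 5.9.** *Let $(c_{il})$ be a $k\times d'$ matrix with entries in $[0,2]$ and row averages at most $1-2\epsilon$. Suppose $b\ge16/\epsilon^4$ and $kb\le(1-\epsilon)d'$. With probability at least $e^{-O(d')}$, a uniform injection $\iota:[k]\times[b]\to[d']$ satisfies*
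$$\frac1b\sum_jc_{i,\iota(i,j)}\le1-\epsilon\quad\text{for every }i.$$

**Proof:** Draw a uniform injection. By Chebyshev's inequality, each row fails with probability at most $1/(b\epsilon^2)$. So with probability at least $3/4$, the failed rows contain at most $4k/\epsilon^2\le\epsilon^2d'/4$ of the pairs $(i,j)$.

Call column $l$ *cheap* for row $i$ if $c_{il}\le1-\epsilon$. Each row has at least $\epsilon d'$ cheap columns. The number of these left unused is hypergeometric, with mean at least $\epsilon^2d'$ and variance at most its mean. It is below $\epsilon^2d'/2$ with probability at most $4/(\epsilon^2d')$. As $k\le d'/b$, with probability at least $3/4$ this happens for no row.

Now choose a uniform subset of the rows, and move their pairs, one at a time, to uniform unused columns. By symmetry the resulting injection is still uniform. Suppose both events above hold. With probability $2^{-k}$ we choose exactly the failed rows, and then each move reaches a cheap column with probability at least $\epsilon^2/4$. The probability of success is therefore at least $2^{-k-1}(\epsilon^2/4)^{d'}$. □

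**Proof of Theorem 3.2(a):** Fix $b$ large enough for Lemmas 5.8 and 5.9. Let $d=d(m)$, $d'=d-2$ and $k=\lfloor(1-\epsilon)d'/b\rfloor$. For large $C$ we have $k\ge C_0$ and $kb\ge(1-2\epsilon)d$. Take $V$ and $N_0$ from Proposition 5.6. On each of $d'$ attributes, the positions are $V\times A$ in lexicographic order.

Draw a tuple $(v_1,\dots,v_k)$, a uniform injection $\iota:[k]\times[b]\to[d']$, and $k$ independent tuples $(I_{i,1},\dots,I_{i,b})$ from Lemma 5.8. Give attribute $\iota(i,j)$ the interval $\{v_i\}\times I_{i,j}$, and give the other attributes empty intervals. The cluster consists of one positive and one negative point, separated by exactly the positions in these intervals.

If $\psi$ is satisfiable, selecting $V^*\times A^*$ on every attribute is sufficient. This uses at most $N=d'N_0N_1$ cutpoints.

Otherwise, let $|S|\le KN$, where $K=(1-\epsilon)(1-2\epsilon)kb$. Write $S_{v,l}\subseteq A$ for the part of $S$ belonging to $v$ on attribute $l$. At most $(1-\epsilon)kN_0$ elements $v$ satisfy
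$$\sum_l|S_{v,l}|>(1-2\epsilon)d'bN_1,$$
and the tuple avoids them with probability at least $e^{-C_0k}$. When it does, Lemma 5.9 applies to $c_{il}=\min\{|S_{v_i,l}|/(bN_1),2\}$. So with probability $e^{-O(d)}$, condition (5) holds for every $i$. The two points are then unseparated with probability at least $\delta^k$.

Lemma 5.7 therefore applies with $m_0=2$, $P=m^{o(1)}$ and $\Delta\le C_2d$, where $C_2$ depends only on $\epsilon$. If $C\ge4C_2$, the data set has at most $m^{1/2+o(1)}$ observations. Finally, $K\ge(1-5\epsilon)d$. □

## 6. Conclusions

When the attributes greatly outnumber $\ln m$, the greedy procedure of [1] has the best possible worst-case guarantee, including its leading constant. When their number grows but remains far below $\ln m$, linear programming has. These conclusions hold however robustness is priced. In between, shifted grids improve on both guarantees.

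Two questions remain. For $d\sim c\ln m$ we have determined the order of the best ratio but not its constant. Also, Theorem 3.1 needs only P ≠ NP, whereas Theorem 3.2 uses a randomized quasi-polynomial reduction. It would be interesting to prove it under the weaker assumption.
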